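# A Short Proof of Inversion-Based Input Reconstruction and Output Tracking for Square Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naderi and Khorasani proposed an inversion scheme for square discrete-time systems with no zeros on the unit circle. An unknown input observer recovers the minimum phase (MP) states, and an FIR filter recovers the non-minimum phase (NMP) states with an error that decays exponentially in the delay. We give a short, self-contained proof. One orthogonality relation and one determinant give the spectrum of the inverse system, and the observer, the filter and the error formulas follow from it. Minimality, simplicity of the MP zeros and the original rank conditions are not needed. The output window must be longer than the inherent delay of the system. The original window of $n$ samples, $n$ being the system order, meets this condition unless the inherent delay equals $n$. In that case the original observer does not exist, and $n+1$ samples suffice. The $H_\infty$ error bounds are proved for stable plants started from rest with finite-energy inputs.

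## 1 Introduction

Reconstructing an unmeasured input and computing an input that produces a prescribed output both require inverting the plant. The zeros of the plant become poles of the inverse, so zeros outside the unit circle prevent a causal inverse from being stable. They can be handled by running part of the inverse backward in time, at the cost of a delay or a preview [2].

Naderi and Khorasani [1] carry this out with the pseudo-inverse of a block Toeplitz matrix of Markov parameters. Their main result is a chain of statements:

- the spectrum of a matrix $\Gamma$ built from this pseudo-inverse (their Theorem 1);
- an observer for all but $\beta$ of the states, where $\beta$ counts the NMP zeros (Theorem 2);
- the dynamics of the remaining states (Theorems 4 and 5);
- the resulting errors (Theorems 6–8).

Their argument for the first statement multiplies by a determinant that vanishes whenever the feedthrough matrix is singular. The later statements pass through a separate construction for the eigenvalue zero and several auxiliary results.

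Other routes to parts of this chain are known. The Toeplitz criterion for invertibility is due to Sain and Massey [3]. Sundaram and Hadjicostis [4,5] parametrize the gains that decouple the input, use the remaining freedom to stabilize the observer, and characterize the state functionals that can be estimated. Marro and Zattoni [6] obtain delayed reconstruction by geometric methods. Breukelman et al. [7] analyze a related least-squares estimator through the weakly unobservable subspace and a contraction argument.

The closest work to our proof concerns all-pass interactor matrices, studied by Peng and Kinnaert [8] and by Sugimoto, Liu and Inoue [9]. Kase and Mutoh [10] observed that the Toeplitz pseudo-inverse yields such an interactor. That observation is identity (A.2) below, and we claim no novelty for it. We cite [10] from memory and have not compared the two derivations.

In this paper we derive (A.2) in a few lines and show that the whole chain follows from it. The proof needs no structure algorithm, canonical form, pole placement or geometric control theory, and it uses none of the results just cited. For square systems with no zeros on the unit circle and a window longer than the inherent delay, the contributions are the following.

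1. The characteristic polynomial of $\Gamma$ is obtained from a single determinant, with all multiplicities.
2. The observer is obtained by factoring out the unstable subspace of $\Gamma$. Repeated zeros need no special treatment, and the rank $n-\beta$ is shown to be maximal.
3. The two filters of [1] are shown to be instances of one filter, which also exists when both rank conditions of [1] fail. Its error is computed exactly, and the $H_\infty$ bounds follow for stable plants.

Some statements of [1] need correction as printed; Remarks 1–3 give the details. We do not treat its proposal for zeros on the unit circle.

Section 2 states the problems. Sections 3 and 4 treat reconstruction and tracking, and Section 5 gives two examples. The two central proofs are in the appendices.

## 2 Problem Statement

Consider the system
$$
\mathbf S:\quad x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\qquad k\ge0, \tag{1}
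$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Put
$$
\Phi(z)=(zI-A)^{-1}B,\qquad G(z)=D+C\Phi(z),\qquad
P(z)=\begin{bmatrix}zI-A&-B\\ C&D\end{bmatrix}.
$$
The *zeros* of $\mathbf S$ are the roots, with multiplicity, of
$$
\pi(z)=\det P(z)=\det(zI-A)\det G(z).
$$
They are called MP or NMP according as they lie inside or outside the unit circle. Let $p=\deg\pi$, let $\beta$ be the number of NMP zeros, and let $q=n-\beta$.

**Problem 1.** Estimate $x$ and $u$ from $y$, allowing a delay.

**Problem 2.** Given a preview of a desired output $y_d$, find an input for which $y$ follows $y_d$.

**Assumption 1.** The polynomial $\pi$ has no root on the unit circle. In particular, $\pi\not\equiv0$.

The *inherent delay* $L$ is the least nonnegative integer with $G(z)^{-1}=O(z^L)$ as $z\to\infty$. The matrix $G^{-1}$ is the lower right block of $P^{-1}$, and the cofactors of $P$ have degree at most $n$. Cramer's rule therefore gives
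$$
L\le n-p. \tag{2}
$$

**Assumption 2.** The number $N$ of output samples in the observer window satisfies $N>L$.

By (2), $N=n+1$ is always admissible. The choice $N=n$ of [1] is admissible unless $L=n$, and hence whenever $\mathbf S$ has at least one zero. Remark 1 deals with the case $L=n$.

A square matrix is called *stable* if its eigenvalues lie in the open unit disc. We write $X^+$ for the Moore–Penrose inverse, and $X^\dagger$ when $X$ has full column rank. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the largest singular value of a matrix. The $\ell_2$ norm of a sequence is $\|\cdot\|_2$, and the $H_\infty$ norm is $\|\cdot\|_\infty$.

## 3 State and Unknown Input Reconstruction

### 3.1 Partial or full estimation of the states

Stack $y(k),\dots,y(k+N-1)$ into $\mathbf Y(k)$, and define $\mathbf U(k)$ likewise. Then
$$
\mathbf Y(k)=\mathbf C_Nx(k)+\mathbf D_N\mathbf U(k),\qquad u(k)=E\mathbf U(k), \tag{3}
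$$
where $E=[I_m\ 0\ \cdots\ 0]$ and
$$
\mathbf C_N=\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{N-1}\end{bmatrix},\qquad
\mathbf D_N=\begin{bmatrix}D&&&\\ CB&D&&\\ \vdots&\ddots&\ddots&\\ CA^{N-2}B&\cdots&CB&D\end{bmatrix}.
$$
We seek an observer
$$
\eta(k+1)=\hat A\eta(k)+F\mathbf Y(k) \tag{4}
$$
for $Mx(k)$, subject to the conditions
$$
\text{(i) }\hat A\text{ is stable},\qquad
\text{(ii) }\hat AM-MA+F\mathbf C_N=0,\qquad
\text{(iii) }F\mathbf D_N=MBE.
$$
By (ii), (iii) and (3), every trajectory of $\mathbf S$ satisfies
$$
Mx(k+1)=\hat AMx(k)+F\mathbf Y(k). \tag{5}
$$
Hence $\eta(k)-Mx(k)=\hat A^k(\eta(0)-Mx(0))$, which decays exponentially by (i).

As in [1], define
$$
K=E\mathbf D_N^+,\qquad R=K\mathbf C_N,\qquad \Gamma=A-BR.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $K\mathbf D_N=E$ and, for some constant $c\neq0$,*
$$
\det(zI-\Gamma)=c\,z^{n-p}\pi(z). \tag{6}
$$
*Thus the eigenvalues of $\Gamma$ are the $p$ zeros of $\mathbf S$ together with $n-p$ further eigenvalues at the origin. Moreover,*
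$$
(C-DR)\Gamma^{n-p}=0. \tag{7}
$$

**Proof.** See Appendix A. ∎

Multiplying (3) by $K$ gives
$$
u(k)=K\mathbf Y(k)-Rx(k). \tag{8}
$$
Let $\mathcal U\subset\mathbb R^n$ be the spectral subspace of $\Gamma$ for the eigenvalues outside the unit circle. By (6), $\dim\mathcal U=\beta$. Since $\Gamma$ maps $\mathcal U$ bijectively onto itself, (7) gives
$$
(A-BR)\,\mathcal U=\mathcal U,\qquad (C-DR)\,\mathcal U=0. \tag{9}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Conditions (i)–(iii) have a solution with $\operatorname{rank}M=n-\beta$. One may take any $M$ of full row rank with kernel $\mathcal U$, define $\hat A$ by $\hat AM=M\Gamma$, and set $F=MBK$.*

*(b) Every solution satisfies $M\mathcal U=0$. Hence $\operatorname{rank}M\le n-\beta$, with equality exactly when $\ker M=\mathcal U$.*

*(c) If the nonzero MP zeros are simple, a solution of rank $n-\beta$ has the form*
$$
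\hat A=\begin{bmatrix}\hat A_0&0\\0&\hat A_\#\end{bmatrix},\qquad
M=\begin{bmatrix}M_0\\ M_\#\end{bmatrix}.
$$
*Here $\hat A_0$ is the diagonal matrix of these zeros, the rows of $M_0$ are corresponding (possibly complex) left eigenvectors of $\Gamma$, and $\hat A_\#$ is nilpotent.*

**Proof.** See Appendix B. ∎

Part (c) is the form stated in Theorem 2 of [1], with the free gain $\mathbf K_n$ of that paper set to zero. There, $M_0$ may also contain left null vectors of $\Gamma$. These lie in the row space of our $M_\#$, so including them changes neither the rank nor the validity of (i)–(iii).

**Remark 1.** Assumption 2 cannot be dropped. Suppose that $N=L=n$. Then $\beta=0$ by (2), so Theorem 2 of [1] asserts a solution with $\operatorname{rank}M=n$.

For such a solution, (iii) places the rows of $BE$ in the row space of $\mathbf D_n$. The rows of $DE=E\mathbf D_n$ lie there too. The matrix $\left[\begin{smallmatrix}B\\ D\end{smallmatrix}\right]$ has full column rank because $G$ is invertible, so $X\mathbf D_n=E$ for some $X$. By (A.1), $X(z)G(z)=I+O(z^{-1})$ for a polynomial matrix $X(z)$ of degree less than $n$. Hence $G^{-1}=(XG)^{-1}X=O(z^{n-1})$, contradicting $L=n$.

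So the observer with $n$ samples exists exactly when $L<n$. Theorem 1 of [1] can also fail when $L=n$; see Case I in Section 5.

### 3.2 Partitioning of the states

Fix any real solution of (i)–(iii) in which $M$ has full row rank $q$. Write $M=[M_q\ \ 0]\,T$, with $T$ orthogonal and $M_q$ invertible. From now on we use $Tx$ as the state and keep the same letters for the transformed matrices. This leaves $\mathbf D_N$, $K$ and all norms unchanged.

Split the state into the MP part $x_1\in\mathbb R^q$ and the NMP part $x_2\in\mathbb R^\beta$, and partition accordingly:
$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
C=[C_1\ \ C_2],\quad R=[R_1\ \ R_2].
$$
By Theorem 2(b), $\mathcal U=\{x_1=0\}$. The estimate $\hat x_1=M_q^{-1}\eta$ has the error
$$
\hat x_1(k)-x_1(k)=M_q^{-1}\hat A^k\big(\eta(0)-Mx(0)\big). \tag{10}
$$
If $\beta=0$, then (8) and (10) already solve Problem 1. We therefore assume $\beta\ge1$. The case $q=0$ is allowed, with $x_1$ empty.

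### 3.3 Dynamics of the MP and NMP states

**Theorem 3.** *Let Assumptions 1 and 2 hold. Then*
$$
A_{12}=B_1R_2,\qquad C_2=DR_2, \tag{11}
$$
*and the eigenvalues of $A_z:=A_{22}-B_2R_2$ are the NMP zeros, with multiplicity. If $B_1$ has full column rank, then*
$$
R_2=B_1^\dagger A_{12},\qquad A_z=A_{22}-B_2B_1^\dagger A_{12},\qquad C_2-DB_1^\dagger A_{12}=0.
$$
*If $D$ has full column rank, then $R_2=D^\dagger C_2$ and $A_z=A_{22}-B_2D^\dagger C_2$.*

**Proof.** Since $\mathcal U=\{x_1=0\}$, the identities (11) are (9) written in blocks. The matrix $A_z$ represents $\Gamma|_{\mathcal U}$, so its eigenvalues are given by (6). The remaining claims follow on multiplying (11) by $B_1^\dagger$ or $D^\dagger$. ∎

This contains Theorems 4 and 5 of [1].

Put $w=u+R_2x_2$. By (11), the system becomes
$$
\begin{aligned}
x_1(k+1)&=A_{11}x_1(k)+B_1w(k),\\
x_2(k+1)&=A_zx_2(k)+\theta(k),\qquad \theta:=A_{21}x_1+B_2w,\\
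y(k)&=C_1x_1(k)+Dw(k).
\end{aligned} \tag{12}
$$
By (8) and (12), $w$ can be computed without $x_2$:
$$
w(k)=\begin{cases}
K\mathbf Y(k)-R_1x_1(k)&\text{always},\\
B_1^\dagger\big(x_1(k+1)-A_{11}x_1(k)\big)&\text{if }B_1\text{ has full column rank},\\
D^\dagger\big(y(k)-C_1x_1(k)\big)&\text{if }D\text{ has full column rank}.
\end{cases} \tag{13}
$$
The last two lines give the two schemes of [1]. Choose any applicable line, and define $\hat w$ and $\hat\theta$ by substituting $\hat x_1$ for $x_1$.

### 3.4 Estimation of the NMP states

Let $\tilde A=A_z^{-1}$, which is stable by Theorem 3. Solving the second line of (12) backward over $n_d\ge1$ steps gives
$$
x_2(k)=\tilde A^{n_d}x_2(k+n_d)-\sum_{i=0}^{n_d-1}\tilde A^{i+1}\theta(k+i). \tag{14}
$$
With an arbitrary guess $\bar x_2(k+n_d)$ for the terminal state, define
$$
\hat x_2(k)=\tilde A^{n_d}\bar x_2(k+n_d)-\sum_{i=0}^{n_d-1}\tilde A^{i+1}\hat\theta(k+i),
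\qquad \hat u(k)=\hat w(k)-R_2\hat x_2(k). \tag{15}
$$
These estimates use outputs up to time $k+n_d+N-2$. For $N\le n+1$, the delay is therefore less than $n+n_d$. Put $e_{x2}=x_2-\hat x_2$ and $e_u=\hat u-u$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $n_d$. For every input and all initial states,*
$$
e_{x2}(k)=\tilde A^{n_d}\big(x_2(k+n_d)-\bar x_2(k+n_d)\big)+\varepsilon_1(k),\qquad
e_u(k)=R_2e_{x2}(k)+\varepsilon_2(k).
$$
*The terms $\varepsilon_1,\varepsilon_2$ decay exponentially in $k$, and they vanish identically if $\eta(0)=Mx(0)$.*

**Proof.** Subtract (15) from (14) and use $u=w-R_2x_2$. This gives the two formulas with
$$
\varepsilon_1(k)=\sum_{i=0}^{n_d-1}\tilde A^{i+1}(\hat\theta-\theta)(k+i),\qquad \varepsilon_2=\hat w-w.
$$
Both are fixed linear combinations of finitely many shifts of the error (10). ∎

**Remark 2.** This is Theorem 6 of [1] together with its Propositions 1 and 2, after two clerical corrections. The samples in the FIR sum of [1] appear in the reverse of the order required by (14). The sign in those propositions is the one for $u-\hat u$.

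**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose that $A$ is stable, $u\in\ell_2$, $x(0)=0$, $\eta(0)=0$ and $\bar x_2\equiv0$. Then*
$$
\sup_k|e_{x2}(k)|\le\|e_{x2}\|_2\le|\tilde A^{n_d}|\,\|\Phi\|_\infty\|u\|_2. \tag{16}
$$
*If $\zeta>1$ is the smallest modulus of an NMP zero, then $|\tilde A^{n_d}|=O(\rho^{n_d})$ for every $\rho>1/\zeta$.*

**Proof.** By Theorem 4, $e_{x2}(k)=\tilde A^{n_d}x_2(k+n_d)$. Parseval's identity gives $\|x_2\|_2\le\|x\|_2\le\|\Phi\|_\infty\|u\|_2$. Finally, $\tilde A$ has spectral radius $1/\zeta$ by Theorem 3. ∎

**Remark 3.** This is Theorem 7 of [1], with the hypotheses of its $\ell_2$-gain argument made explicit. The factor $\|u\|_2$ is needed because the error is linear in $u$. For a minimal realization, $\|\Phi\|_\infty$ is finite only if $A$ is stable. By linearity, other initial states add only an exponentially decaying term to the error.

The statement in [1] is printed with an equality sign, but it is described and argued there as an upper bound. Equality fails in general. If $G(z)=(z-\frac32)(z-\frac12)/z^2$ is realized with the state $(u(k-1),u(k-2))$, then $|x(k)|\le\|u\|_2$ while $\|\Phi\|_\infty=\sqrt2$.

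## 4 Inversion-Based Output Tracking

As in [1], let $y_d$ be the output of $\mathbf S$ under some unknown nominal input $u$. Run (4), (13) and (15) with $y_d$ in place of $y$, and apply the resulting $\hat u$ to the plant. For $N\le n+1$, a preview of $n+n_d$ steps suffices. Let $y$ be the plant output and put $e_y=y-y_d$.

**Theorem 6.** *Let the nominal trajectory and the estimator satisfy the hypotheses of Theorem 5, and let the plant start from rest. Then*
$$
\sup_k|e_y(k)|\le\|e_y\|_2\le|\tilde A^{n_d}|\,\|G\|_\infty\,|R_2|\,\|\Phi\|_\infty\|u\|_2.
$$
*Here $R_2=B_1^\dagger A_{12}$ if $B_1$ has full column rank, and $R_2=D^\dagger C_2$ if $D$ has full column rank.*

**Proof.** By linearity, $e_y$ is the response of $\mathbf S$ from rest to $e_u$, and $e_u=R_2e_{x2}$ by Theorem 4. Hence $\|e_y\|_2\le\|G\|_\infty|R_2|\,\|e_{x2}\|_2$. Now apply (16) and Theorem 3. ∎

This gives both bounds in Theorem 8 of [1], under the normalization of Remark 3.

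## 5 Case Studies

**Case I (the exceptional window).** Let $x(k+1)=\frac12x(k)+u(k)$ and $y=x$. This system is minimal and has no zeros, and $L=n=1$. With $N=1$ we have $\mathbf D_1=0$ and $\Gamma=\frac12$, whereas Theorem 1 of [1] predicts the eigenvalue $0$. With $N=2$ we get $K=[0\ \ 1]$ and $\Gamma=0$, in agreement with (6).

**Case II (both rank conditions fail).** Let
$$
A=0,\qquad B=I_2,\qquad C=\begin{bmatrix}2&0\\0&-1\end{bmatrix},\qquad D=\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$
Then $\pi(z)=z-2$. With $N=n=2$,
$$
K=\begin{bmatrix}-\frac12&-\frac12&1&-1\\ 1&1&-1&1\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}1&-\frac12\\-2&1\end{bmatrix}.
$$
The eigenvalues of $\Gamma$ are $0$ and $2$, and $\mathcal U$ is spanned by $(1,-2)^T$. Theorem 2(a) gives $M=[2\ \ 1]$, $\hat A=0$ and $F=[0\ \ 0\ \ 1\ \ {-1}]$.

Here $D$ is singular and $B_1$ is $1\times2$, so neither scheme of [1] applies. The first line of (13) does apply. Since $A_z=2$, $|R_2|=2$ and $\|\Phi\|_\infty=1$, Theorem 6 gives $\|e_y\|_2\le2^{1-n_d}\|G\|_\infty\|u\|_2$.

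## 6 Conclusion

For a square system with no zeros on the unit circle, and a window longer than its inherent delay, the reconstruction scheme of [1] rests on one fact: the first block row of the Toeplitz pseudo-inverse defines a polynomial matrix whose determinant is a monomial. This fact gives the spectrum of the inverse system. Splitting that spectrum at the unit circle gives the observer, the FIR filter and their errors.

## References

[1] E. Naderi and K. Khorasani, "Inversion-based output tracking and unknown input reconstruction of square discrete-time linear systems," arXiv:1606.06215, 2016.

[2] Q. Zou and S. Devasia, "Preview-based stable-inversion for output tracking of linear systems," *J. Dyn. Syst. Meas. Control*, vol. 121, pp. 625–630, 1999.

[3] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Automat. Control*, vol. 14, pp. 141–149, 1969.

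[4] S. Sundaram and C. N. Hadjicostis, "Delayed observers for linear systems with unknown inputs," *IEEE Trans. Automat. Control*, vol. 52, pp. 334–339, 2007.

[5] S. Sundaram and C. N. Hadjicostis, "Partial state observers for linear systems with unknown inputs," *Automatica*, vol. 44, pp. 3126–3132, 2008.

[6] G. Marro and E. Zattoni, "Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: geometric methods," *Automatica*, vol. 46, pp. 815–822, 2010.

[7] E. Breukelman, T. Shinohara, J. Lee and H. Sandberg, "Data-driven unknown input reconstruction for MIMO systems with convergence guarantees," arXiv:2604.08018, 2026.

[8] Y. Peng and M. Kinnaert, "Explicit solution to the singular LQ regulation problem," *IEEE Trans. Automat. Control*, vol. 37, pp. 633–636, 1992.

[9] K. Sugimoto, Y. Liu and A. Inoue, "Parametrization of identity interactors and the discrete-time all-pass property," *Proc. American Control Conference*, pp. 4403–4407, 1995.

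[10] W. Kase and Y. Mutoh, "A simple derivation of interactor matrix and its applications," *Int. J. Systems Science*, vol. 40, 2009.

## Appendix A. Proof of Theorem 1

For a block row $X=[X_0\ \cdots\ X_{N-1}]$ with $m\times m$ blocks, write $X(z)=\sum_jX_jz^j$. Splitting each $z^jG(z)$ into its polynomial and strictly proper parts gives
$$
X(z)G(z)=(X\mathbf D_N)(z)+X\mathbf C_N\Phi(z). \tag{A.1}
$$

**Step 1: $K\mathbf D_N=E$.** Let $X(z)$ be the polynomial part of $G(z)^{-1}$. Its degree is at most $L<N$. Since $G$ is proper, $X(z)G(z)=I+O(z^{-1})$, so $X\mathbf D_N=E$ by (A.1). Therefore
$$
K\mathbf D_N=X\mathbf D_N\mathbf D_N^+\mathbf D_N=E.
$$
In particular, $K$ has full row rank.

**Step 2: $\det K(z)$ is a monomial.** Let $Z$ be the block shift with $I_m$ on the first subdiagonal. It commutes with the lower triangular Toeplitz matrix $\mathbf D_N$, and $EZ=0$. Hence $KZ^j\mathbf D_N=EZ^j=0$ for $j\ge1$.

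The columns of $K^T=(\mathbf D_N^+)^TE^T$ lie in the range of $\mathbf D_N$, so
$$
\sum_iK_{i+j}K_i^T=KZ^jK^T=0\qquad(j\ge1).
$$
These sums and their transposes are the nonconstant coefficients of $K(z)K(z^{-1})^T$. Thus
$$
K(z)K(z^{-1})^T=KK^T. \tag{A.2}
$$
The right side is invertible, so the polynomial $\det K(z)$ has no nonzero root. Hence $\det K(z)=cz^r$ for some $c\ne0$ and $r\ge0$.

**Step 3: the spectrum.** With $X=K$, (A.1) reads $K(z)G(z)=I+R(zI-A)^{-1}B$. Take determinants, multiply by $\det(zI-A)$, and use $\det(I+UV)=\det(I+VU)$. This gives
$$
cz^r\pi(z)=\det(zI-A+BR)=\det(zI-\Gamma).
$$
Comparing degrees gives $r=n-p$, which proves (6).

**Step 4: the output.** Apply the feedback $u=-Rx$ from any initial state, so that $y(k)=(C-DR)\Gamma^kx(0)$. By (3) and Step 1, $K\mathbf Y(k)=Rx(k)+u(k)=0$ for all $k\ge0$. In terms of the forward shift $\sigma$, this says $K(\sigma)y=0$. Applying the adjugate of $K(\sigma)$ gives $c\,\sigma^{n-p}y=0$. Hence $y(n-p)=0$ for every $x(0)$, which is (7). ∎

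## Appendix B. Proof of Theorem 2

**(a)** Since $\ker M=\mathcal U$ is $\Gamma$-invariant, there is a unique $\hat A$ with $\hat AM=M\Gamma$. It represents $\Gamma$ on $\mathbb R^n/\mathcal U$, so it is stable by (6) and Assumption 1. With $F=MBK$, condition (ii) is the relation $\hat AM=M\Gamma$, and (iii) follows from $K\mathbf D_N=E$.

**(b)** For $v\in\mathcal U$, the trajectory $x(k)=\Gamma^kv$, $u=-Rx$ has zero output by (9). So (5) gives $M\Gamma^kv=\hat A^kMv$. Replacing $v$ by $(\Gamma|_{\mathcal U})^{-k}v$, we obtain
$$
Mv=\hat A^kM(\Gamma|_{\mathcal U})^{-k}v\longrightarrow0\qquad(k\to\infty),
$$
because $\hat A$ and $(\Gamma|_{\mathcal U})^{-1}$ are both stable. Thus $Mv=0$.

**(c)** Let the rows of $M_\#$ be a basis of the left kernel of $\Gamma^n$. Then $M_\#\Gamma=\hat A_\#M_\#$ with $\hat A_\#$ nilpotent. By (6) and the simplicity of the nonzero MP zeros, the rows of $M_0$ and $M_\#$ together form a basis of the left spectral subspace of $\Gamma$ for the open unit disc, which has dimension $n-\beta$. Thus $\hat AM=M\Gamma$ with $\hat A$ stable, and $F=MBK$ satisfies (ii) and (iii) as in (a). ∎
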